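\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\B}{\bm B}
\newcommand{\X}{\bm X}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}

\title{A Direct Proof of Posterior Consistency for Soft Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft tensor regression (Softer) is a Bayesian model whose coefficient tensor may depart from a low-rank PARAFAC form. Papadogeorgou, Zhang and Dunson proved that its posterior is weakly consistent, whatever the true and the fitted rank. Their argument combines a component-by-component analysis of the prior, a Kullback--Leibler bound, and Schwartz's theorem. We give a short proof that needs none of these. The prior has full support because it is a continuous, surjective image of a mixture of nondegenerate Gaussians. The mean squared residual converges to its expectation in relative error, uniformly over all coefficient tensors, because all residuals lie in one finite-dimensional space. Substituting these two facts into Bayes' formula proves consistency. The only limit theorem used is the strong law of large numbers. The same proof gives an explicit exponential rate and consistency in total variation, and it allows unbounded predictors with finite second moments.
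\end{abstract}

\noindent\textit{keywords:} Bayesian, law of large numbers, parafac, posterior consistency, prior support, tensor regression

\section{Introduction}

Images and brain networks often enter regression models as tensor predictors, with one coefficient for each entry. A common way to control the number of parameters is to write the coefficient tensor as a sum of $D$ rank-1 terms, known as a parallel factors (PARAFAC) approximation. This excludes every tensor of rank above $D$. The Softer model of \citet{PZD} lifts the restriction by perturbing each factor entry by entry. Its main theoretical guarantee is that the posterior is weakly consistent for every true tensor and every $D$.

This paper proves that guarantee directly from Bayes' formula.

\subsection{Consistency proofs in the literature}

The usual route to posterior consistency is due to \citet{Schwartz}. One checks that the prior charges Kullback--Leibler neighborhoods of the truth, and her theorem does the rest. Its standard proof constructs exponentially consistent tests, uses them with the Borel--Cantelli lemma to control the numerator in Bayes' formula, and controls the denominator by a separate limiting argument \citep{GR}. \citet{Armagan} and \citet{GQD} followed this plan for linear and PARAFAC regression in growing dimension, and \citet{TS} recently applied Schwartz's theorem to factor regression.

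The proof for Softer is of this type \citep[Propositions 3 and 4 of the arXiv version]{PZD}. To obtain prior support, it conditions on all factors of $D-1$ components being below a chosen tolerance, bounds their total contribution, and treats the remaining component entrywise as a product of normal variables. It then places a ball inside a Kullback--Leibler neighborhood and invokes Schwartz's theorem. We know of no other proof written for this model.

A second route compares the likelihood near and far from the truth along a sample path, as in \citet{Berk} and \citet{Miller}. Here the work lies in controlling the likelihood uniformly over an unbounded set. Theorem 2 of \citet{Miller} takes such control as a hypothesis, and his Theorem 3 derives it from convexity when the limiting loss has a unique minimizer. The minimizer need not be unique for tensor predictors: a symmetric matrix predictor identifies only the symmetric part of its coefficient.

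\subsection{Our contribution}

We take the second route and obtain the uniform control from one inequality. The outcome is orthonormalized \emph{together with} the entries of the predictor, so that the mean squared residual becomes a quadratic form whose matrix tends to the identity. This bounds the numerator and the denominator of the posterior at once, over the whole parameter space. No tests, compactness or convexity arguments are needed, and singular designs require no separate treatment.

The ingredients have precedents, and our contribution is the short proof that results from combining them. \citet[\S4]{PZD} observe that their factorization can represent any tensor. Transferring prior support through a continuous map is a standard device, used for low-rank matrices by \citet[Lemma A.4]{HK}. Comparing empirical and population norms on a finite-dimensional space is familiar from least squares theory \citep{Huang}. Including the outcome in that space is the idea behind subspace embeddings for regression \citep{Sarlos}, which \citet{Geppert} used to approximate posterior distributions from compressed data.

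\section{Soft tensor regression}

\subsection{Notation}

Fix dimensions $p_1,\dots,p_K$ and let $\T=\mathbb{R}^{p_1\times\dots\times p_K}$. We write $\circ$ for the entrywise product on $\T$, $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\vect(\B)$ for the column vector of entries of $\B$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The total variation distance is $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

\subsection{The soft PARAFAC prior}

For a chosen rank $D\geq1$, Softer sets
\begin{equation}
\B=\sum_{d=1}^D \B_1^{(d)}\circ\dots\circ\B_K^{(d)},\qquad \B_k^{(d)}\in\T.
\label{eq:soft}
\end{equation}
Given parameters $(\gamma,\sigma,\zeta)$, all entries of all factors are independent, with
\begin{equation}
\big[\B_k^{(d)}\big]_{j_1\dots j_K}\sim N\big(\gamma_{k,j_k}^{(d)},\ \sigma_k^2\zeta^{(d)}\big).
\label{eq:factors}
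\end{equation}
\citet{PZD} give $\gamma$ a hierarchical shrinkage prior, each $\sigma_k^2$ a gamma prior, and $\zeta$ a Dirichlet prior. We use only that the prior on $(\gamma,\sigma,\zeta)$ is proper and that every $\sigma_k^2\zeta^{(d)}$ is almost surely positive. Let $\pi$ be the induced prior on $\B$.

\subsection{The regression model and its posterior}

Let $(\X_i,Y_i)$, $i\geq1$, be independent copies of $(\X,Y)$, where
\begin{equation}
Y=\ip{\X}{\B^0}+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }\X,\qquad \E\|\X\|_F^2<\infty.
\label{eq:model}
\end{equation}
As in the original result, the residual variance is known to be 1, and the intercept and scalar covariate effects are known to be 0. The original result assumes that $\X$ has bounded entries, which implies our moment condition. The posterior probability of a Borel set $S\subseteq\T$ is
\begin{equation}
\Pi_n(S)=\frac{\int_S e^{-nR_n(\B)/2}\,\pi(d\B)}{\int_{\T} e^{-nR_n(\B)/2}\,\pi(d\B)},
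\qquad
R_n(\B)=\frac1n\sum_{i=1}^n\big(Y_i-\ip{\X_i}{\B}\big)^2.
\label{eq:bayes}
\end{equation}

Let $P_{\B}$ be the law of $(\X,\ip{\X}{\B}+\epsilon)$. The posterior is \emph{weakly consistent} for $\B^0$ if, almost surely, $\Pi_n(\B:P_{\B}\in U)\to1$ for every weakly open set $U$ containing $P_{\B^0}$. This is the conclusion that \citet{PZD} draw from Schwartz's theorem.

\section{Posterior consistency for any true and fitted rank}

The posterior will concentrate near $\B^0$ if the prior puts some mass there and the likelihood is much smaller far away. We measure distance by the excess prediction error
\[
\Delta(\B)=\E\,\ip{\X}{\B-\B^0}^2,
\]
which is a quadratic form in $\B-\B^0$. Proposition \ref{prop:support} deals with the prior, Proposition \ref{prop:residual} deals with the likelihood, and Proposition \ref{prop:main} is the main result. Appendix \ref{app:proofs} contains the three proofs.

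\begin{prop}[Full prior support]
\label{prop:support}
For every $D\geq1$ and every nonempty open set $O\subseteq\T$, we have $\pi(O)>0$.
\end{prop}

\noindent Taking $O$ to be an $L_\infty$ ball around $\B^0$ gives Proposition 3 of \citet{PZD}.

\begin{prop}[Uniform relative error]
\label{prop:residual}
Under \eqref{eq:model}, there are random variables $\eta_n\geq0$ such that, almost surely, $\eta_n\to0$ and
\begin{equation}
(1-\eta_n)\{1+\Delta(\B)\}\ \leq\ R_n(\B)\ \leq\ (1+\eta_n)\{1+\Delta(\B)\}
\quad\text{for all $n$ and all }\B\in\T.
\label{eq:sandwich}
\end{equation}
\end{prop}

\begin{prop}[Posterior consistency]
\label{prop:main}
Let $D\geq1$ and $\B^0\in\T$ be arbitrary. Under \eqref{eq:model}, almost surely,
\begin{equation}
\limsup_{n\to\infty}\frac1n\log\Pi_n(\Delta\geq t)\leq-\frac t2\qquad\text{for every }t>0.
\label{eq:rate}
\end{equation}
Consequently the posterior concentrates on every total variation ball around $P_{\B^0}$, and it is weakly consistent for $\B^0$.
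\end{prop}

\begin{remark}\textit{Recovering the coefficient tensor.}
No condition is placed on the rank of $\Sigma=\E\{\vect(\X)\vect(\X)^T\}$, so symmetric and semi-symmetric predictors are allowed. If the smallest eigenvalue $\lambda$ of $\Sigma$ is positive, then $\Delta(\B)\geq\lambda\|\B-\B^0\|_F^2$, and \eqref{eq:rate} gives concentration on every neighborhood of $\B^0$ itself. If $\lambda=0$, then $\B^0$ is not identifiable.
\end{remark}

\begin{remark}\textit{Where softening is used.}
The tensor structure enters only through Proposition \ref{prop:support}, which can fail without softening. If $K=2$ and the variances in \eqref{eq:factors} are set to zero, the prior is carried by the closed set of matrices of rank at most $D$. A true matrix of higher rank then has a neighborhood with posterior probability zero for every $n$.
\end{remark}

\begin{remark}\textit{Nonrandom predictors.}
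The argument also applies to an arbitrary bounded sequence of fixed predictors, with $\Delta$ replaced by its average over the design. Appendix \ref{app:fixed} gives this variant, which is not needed for Proposition \ref{prop:main}.
\end{remark}

\section{Discussion}

The consistency of Softer rests on two facts: its factorization reaches every tensor, and one sample second-moment matrix converges. Neither fact depends on the rank of $\B^0$ or on $D$, which explains why the conclusion does not depend on them.

The proof is short because it uses the quadratic form of the Gaussian log-likelihood, so it does not replace Schwartz's theorem in general models. Like the original result, it concerns continuous outcomes and a predictor of fixed dimensions. Letting the dimensions grow with $n$ would require quantitative bounds on $\eta_n$ and on the prior mass near $\B^0$, which we do not pursue.

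\section*{Appendices}
\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:support}}]
The map $F:\T^{DK}\to\T$ that sends the factors to the sum \eqref{eq:soft} is continuous. It is also onto: to obtain $\B$, take $\B_1^{(1)}=\B$, fill the other factors with $d=1$ with ones, and set all factors with $d>1$ to zero. Hence $F^{-1}(O)$ is open and nonempty. Given $(\gamma,\sigma,\zeta)$, the factors have an everywhere positive density by \eqref{eq:factors}, so $F^{-1}(O)$ has positive conditional probability. Averaging over $(\gamma,\sigma,\zeta)$ gives $\pi(O)>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:residual}}]
Let $W=(W^{(1)},\dots,W^{(m)})^T$ be an orthonormal basis of the subspace of $L^2$ spanned by $Y$ and the entries of $\X$. Thus $W$ is a linear function of $(\X,Y)$ with $\E(WW^T)=I$. Let $W_i$ be the same function of $(\X_i,Y_i)$. Expanding $Y$ and the entries of $\X$ in this basis gives nonrandom vectors $a_{\B}\in\mathbb{R}^m$ such that
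\[
Y_i-\ip{\X_i}{\B}=a_{\B}^TW_i\qquad\text{for all $i$ and all }\B.
\]
This holds outside a single null set, because only finitely many variables are expanded for each $i$. By orthonormality and \eqref{eq:model},
\[
\|a_{\B}\|^2=\E\big(\epsilon-\ip{\X}{\B-\B^0}\big)^2=1+\Delta(\B).
\]
Put $G_n=n^{-1}\sum_{i=1}^nW_iW_i^T$ and $\eta_n=\|G_n-I\|$. The strong law of large numbers, applied to each of the $m^2$ entries, gives $\eta_n\to0$ almost surely. Since $R_n(\B)=a_{\B}^TG_na_{\B}$, we have $\big|R_n(\B)-\|a_{\B}\|^2\big|\leq\eta_n\|a_{\B}\|^2$, which is \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
Fix a sample path on which the conclusion of Proposition \ref{prop:residual} holds, and let $0<s<t$. The set $\{\Delta<s\}$ is open and contains $\B^0$, so $\pi(\Delta<s)>0$ by Proposition \ref{prop:support}. Restrict the denominator of \eqref{eq:bayes} to this set and apply \eqref{eq:sandwich} to both integrals. Once $\eta_n<1$,
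\begin{equation}
\Pi_n(\Delta\geq t)\ \leq\
\frac{e^{-n(1-\eta_n)(1+t)/2}}{\pi(\Delta<s)\,e^{-n(1+\eta_n)(1+s)/2}}
\ =\ e^{-n(t-s)/2+o(n)}.
\label{eq:ratio}
\end{equation}
Taking logarithms, dividing by $n$, and letting first $n\to\infty$ and then $s\downarrow0$ proves \eqref{eq:rate}.

With $\Phi$ the standard normal distribution function, the total variation distance between $N(u,1)$ and $N(v,1)$ is $2\Phi(|u-v|/2)-1\leq|u-v|$. Conditioning on $\X$ therefore gives
\[
d_{TV}(P_{\B},P_{\B^0})\leq\E\,\big|\ip{\X}{\B-\B^0}\big|\leq\Delta(\B)^{1/2}.
\]
So, for every $r>0$, the total variation ball of radius $r$ around $P_{\B^0}$ has posterior probability at least $\Pi_n(\Delta<r^2)$, which tends to 1. Every weak neighborhood of $P_{\B^0}$ contains such a ball.
\end{proof}

\section{Consistency with nonrandom predictors}
\label{app:fixed}

Let $\X_1,\X_2,\dots$ be fixed tensors with $\|\X_i\|_F\leq M$ for some $M>0$, and let $Y_i=\ip{\X_i}{\B^0}+\epsilon_i$ with independent $N(0,1)$ errors. We show that \eqref{eq:rate} holds almost surely with $\Delta$ replaced by $\Delta_n(\B)=n^{-1}\sum_{i=1}^n\ip{\X_i}{\B-\B^0}^2$. Neighborhoods of this form are the ones used by \citet{GQD}.

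Put $e_n=n^{-1/2}(\epsilon_i)_{i\leq n}$ and $v_{\B}=n^{-1/2}(\ip{\X_i}{\B-\B^0})_{i\leq n}$, so that $R_n(\B)=\|e_n-v_{\B}\|^2$ and $\Delta_n(\B)=\|v_{\B}\|^2$. The vectors $v_{\B}$ form a nonrandom subspace of $\mathbb{R}^n$ of dimension at most $q=p_1\cdots p_K$. If $H_n$ is the orthogonal projection onto it, then
\[
2|e_n^Tv_{\B}|\leq2\|H_ne_n\|\,\|v_{\B}\|\leq\|H_ne_n\|\{1+\Delta_n(\B)\}.
\]
Hence \eqref{eq:sandwich} holds for $\Delta_n$ with $\eta_n=\big|\|e_n\|^2-1\big|+\|H_ne_n\|$. The first term tends to zero almost surely by the strong law. For the second, $n\|H_ne_n\|^2$ is chi-squared with at most $q$ degrees of freedom, so
\[
\E\sum_n\|H_ne_n\|^4\leq\sum_n\frac{q(q+2)}{n^2}<\infty,
\]
and $\|H_ne_n\|\to0$ almost surely. Finally, $\pi(\Delta_n<s)\geq\pi(\|\B-\B^0\|_F<\sqrt s/M)$, and this lower bound is positive and does not depend on $n$. The inequality in \eqref{eq:ratio} now gives $\Pi_n(\Delta_n\geq t)\leq e^{-n(t-s)/2+o(n)}$ for all $0<s<t$, and the claim follows.

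\begin{thebibliography}{99}

\bibitem[Armagan et~al.(2013)]{Armagan}
A.~Armagan, D.~B. Dunson, J.~Lee, W.~U. Bajwa, and N.~Strawn.
Posterior consistency in linear models under shrinkage priors.
\emph{Biometrika}, 100(4):1011--1018, 2013.

\bibitem[Berk(1966)]{Berk}
R.~H. Berk.
Limiting behavior of posterior distributions when the model is incorrect.
\emph{Annals of Mathematical Statistics}, 37(1):51--58, 1966.

\bibitem[Geppert et~al.(2017)]{Geppert}
L.~N. Geppert, K.~Ickstadt, A.~Munteanu, J.~Quedenfeld, and C.~Sohler.
Random projections for Bayesian regression.
\emph{Statistics and Computing}, 27:79--101, 2017.

\bibitem[Ghosh and Ramamoorthi(2003)]{GR}
J.~K. Ghosh and R.~V. Ramamoorthi.
\emph{Bayesian Nonparametrics}. Springer, 2003.

\bibitem[Guhaniyogi et~al.(2017)]{GQD}
R.~Guhaniyogi, S.~Qamar, and D.~B. Dunson.
Bayesian tensor regression.
\emph{Journal of Machine Learning Research}, 18(79):1--31, 2017.

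\bibitem[Huang and Kang(2026)]{HK}
H.-H. Huang and S.~Kang.
Bayesian low-rank latent-cluster regression for mixed health outcomes.
arXiv:2605.11935, 2026.

\bibitem[Huang(1998)]{Huang}
J.~Z. Huang.
Projection estimation in multiple regression with application to functional ANOVA models.
\emph{Annals of Statistics}, 26(1):242--272, 1998.

\bibitem[Miller(2021)]{Miller}
J.~W. Miller.
Asymptotic normality, concentration, and coverage of generalized posteriors.
\emph{Journal of Machine Learning Research}, 22(168):1--53, 2021.

\bibitem[Papadogeorgou et~al.(2021)]{PZD}
G.~Papadogeorgou, Z.~Zhang, and D.~B. Dunson.
Soft tensor regression.
\emph{Journal of Machine Learning Research}, 22(219):1--53, 2021. arXiv:1910.09699.

\bibitem[Sarl\'os(2006)]{Sarlos}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{47th Annual IEEE Symposium on Foundations of Computer Science}, pages 143--152, 2006.

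\bibitem[Schwartz(1965)]{Schwartz}
L.~Schwartz.
On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem[Tsukamoto and Sugasawa(2026)]{TS}
S.~Tsukamoto and S.~Sugasawa.
Bayesian regression with interactions via shared ordered factor shrinkage.
arXiv:2612.44246, 2026.

\end{thebibliography}

\end{document}
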